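# Anytime-Valid Inference and Bandit Learning for the Cox Model under Adaptive Staggered Entry

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments with time-to-event outcomes are usually analysed with Cox's partial likelihood. This loss is non-decomposable: when subjects enter at different times, each new subject alters the terms contributed by past events. The likelihood ratio is then not a martingale in calendar time, and it has been open whether it supports finite-sample, anytime-valid inference. We show that it does, and we determine the order of the correction that is needed. The baseline hazard is unknown, and entry times, covariates and withdrawals may depend arbitrarily on the past. For $n$ subjects and parameters of norm at most $B$, the log partial likelihood ratio against a fixed alternative stays below $(1+\epsilon)\log(1/\delta)+O_\epsilon(B+\log n)$ at all times, with probability $1-\delta$. Both additive terms are necessary. An extra $O(d\log(2Bn))$ gives convex confidence sequences in $d$ dimensions. We then give an efficient bandit algorithm for the Cox model with adversarial action sets, delayed outcomes and dropout. Its regret grows as $\tilde O(d\sqrt n)$, and no term of the bound is exponential in $B$. The proofs rest on a structural lemma that controls how a risk set changes when subjects are added to it.

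## 1 Introduction

Many sequential learning systems receive their feedback as a waiting time. Examples are the time to relapse in a clinical trial, the time to cancellation of a subscription, and the time to failure of a component. The standard model for such data is the proportional hazards model of Cox [1]. It leaves the baseline hazard unspecified and fits the regression coefficients by *partial likelihood*. This compares each subject who has an event with all subjects observed to reach the same age, where age means time since entry.

A learner that stops early or assigns treatments adaptively needs confidence sets that hold at all times. For a likelihood with one fixed term per observation, these follow from the martingale property of likelihood ratios. The argument fails for the partial likelihood once entry is staggered. A subject who enrols today and survives a month joins the comparison set of every past event that occurred at an age below one month.

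Sellke and Siegmund [2] and Slud [3] identified this difficulty and developed asymptotic approximations. More recently, ter Schure, Pérez-Ortiz, Ly and Grünwald [4] gave an anytime-valid logrank test for subjects whose risk runs on a common time scale. They left open the case of staggered entry with risk depending on time since entry. We solve this problem, for general covariates and fully adaptive designs.

### 1.1 Our Contributions

Our starting point is an idea of Kar, Narasimhan and Jain [5]. They handle a non-decomposable loss through the change caused by adding a data point. A structural lemma on sorted lists shows that this change is stable. They also observe that the accumulated loss remains convex even though the change is not. We use both parts of this idea.

Our first contribution is a time-uniform bound on the ordinary partial likelihood ratio (Theorems 2 and 3). It needs no condition on the covariate distribution, the accrual rate, the censoring or the smoothness of the baseline. The uniform stability required in [5] holds here only with constants exponential in $B$. Our structural lemma instead charges each change in a risk set to the increment of a monotone potential, and the likelihood ratio itself pays for this potential.

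Our second contribution is a matching lower bound (Theorem 4). The price of adaptive staggered entry, for a fixed alternative, is $\Theta(B+\log n)$. In particular, if the threshold of [4] is carried over without correction, the type I error can be arbitrarily close to one.

Our third contribution is a bandit algorithm (Theorem 5). It scores an action by the increase in the optimal loss caused by adding fictitious survivors. Each score is computed by a convex program. The regret bound is polynomial in $B$, does not depend on the baseline, and holds for the whole survival curve at once.

These results determine orders of growth. We have not optimized the constants, and they are too large to serve as calibrated boundaries for a trial.

### 1.2 Related Work

The asymptotic theory of staggered entry was extended to general covariates in [6] and to response-dependent allocation in [7]. These are limit theorems under regularity conditions on the design. Our bounds hold at every sample size and for every design.

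For decomposable likelihoods, time-uniform confidence sets underlie linear and generalized linear bandits [8, 9, 10, 11]. Likelihood-ratio sets there have radius of order $\log(1/\delta)+d\log(Bn)$ [11]. Theorem 3 obtains this radius for the partial likelihood, up to an unavoidable additive $O(B)$.

In online survival analysis, Fernandez et al. [12] prove regret bounds for a parametric exponential model. Wu and Wager [13] study Thompson sampling with a partial likelihood in calendar time. Xu, Lu and Song [14] study bandit algorithms for the Cox model with staggered entry, which is the setting closest to Section 4. We know of no earlier bound in that setting that is polynomial in $B$ and free of conditions on both the action sets and the baseline.

We also borrow two general techniques. Bounding likelihood ratios by chaining with brackets is due to work such as [15, 16]. Exploring by biasing a likelihood towards good outcomes goes back to Kumar and Becker [17].

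## 2 Problem Formulation

Let $(\mathcal F_t)$ be a filtration in calendar time. Subjects $i=1,2,\dots$ enter at stopping times $E_1\le E_2\le\cdots$, and $n_t<\infty$ of them have entered by time $t$. Subject $i$ has an $\mathcal F_{E_i}$-measurable covariate $x_i\in\mathbb R^d$ with $\|x_i\|\le1$. It leaves at a stopping time $E_i+T_i$, either by having an event or by being withdrawn. Its event process has $(\mathcal F_t)$-intensity
$$\alpha(t-E_i)\,e^{w_*\cdot x_i}\,\mathbb I[E_i<t\le E_i+T_i],$$
and no two events are simultaneous.

The baseline $\alpha$ is an unknown positive, locally integrable function on $[0,\infty)$, and $\Lambda(a)=\int_0^a\alpha$. The unknown parameter $w_*$ lies in $\mathcal W=\{w:\|w\|\le B\}$, where $B\ge1$. We call any rule for entries, covariates and withdrawals a *design*.

**Partial likelihood.** At time $t$, subject $i$ has been observed up to age $T_i(t)=\min\{T_i,(t-E_i)_+\}$. The *risk set* at age $a>0$ is $R_t(a)=\{i:T_i(t)\ge a\}$. The negative log partial likelihood is the convex function
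$$\ell_t(w)=\sum_{i:\text{ event by time }t}\big[\log S_t(w,T_i)-w\cdot x_i\big],\qquad S_t(w,a)=\sum_{j\in R_t(a)}e^{w\cdot x_j}.$$

Throughout, $C$ denotes an absolute constant and $C_\epsilon\ge1$ a constant depending only on $\epsilon$. Their values may change from line to line.

## 3 Anytime-Valid Inference with the Partial Likelihood

Fix $w\in\mathcal W$, and write $\theta_i=e^{w_*\cdot x_i}$, $\vartheta_i=e^{w\cdot x_i}$ and $u_i=\log(\vartheta_i/\theta_i)$. For a nonempty set $R$ of subjects let
$$P(R)=\sum_{i\in R}\theta_i,\qquad Q(R)=\sum_{i\in R}\vartheta_i,\qquad h(R)=\log\frac{Q(R)}{P(R)}.$$
Then $|u_i|\le 2B$, $|h(R)|\le2B$, and
$$\ell_t(w_*)-\ell_t(w)=\sum_{i:\text{ event by time }t}\big[u_i-h(R_t(T_i))\big].\tag{1}$$
The obstacle is that $h(R_t(T_i))$ depends on what happens after the event of subject $i$.

### 3.1 A Structural Lemma for Risk Sets

A single subject can change the gradient of $\ell_t$ by an amount of order $\min\{n,e^{2B}\}$. To see this, take $d=1$, $w=B$ and $n$ events with covariate $-1$, and add a subject with covariate $1$ who outlives them all. We therefore measure stability against the potential
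$$\Gamma(R)=\min_{c\in\mathbb R}\sum_{i\in R}\big(\sqrt{\theta_i}-c\sqrt{\vartheta_i}\big)^2,\qquad \Gamma(\emptyset)=0 .$$
The risk sets are the tails of the list of subjects sorted by observed age. They are nested, so the following lemma applies to any two of them.

**Lemma 1 (Structural Lemma).** *Let $\emptyset\ne R'\subseteq R$ and $\Delta=h(R')-h(R)$.*

*(a) We have $\Gamma(R')\le\Gamma(R)\le P(R)$ and*
$$\Gamma(R)\le\sum_{i\in R}\theta_i\big(1-e^{(u_i-h(R))/2}\big)^2\le2\Gamma(R).$$

*(b) We have $P(R')(1+e^{\Delta})\min\{1,|\Delta|\}^2\le36\,\Gamma(R)$.*

*(c) If $P(R\setminus R')\le\gamma P(R)$ and $Q(R\setminus R')\le\gamma Q(R)$ with $\gamma\le1/2$, then*
$$\sqrt{P(R)}\,|\Delta|\le4\sqrt{\gamma\,(\Gamma(R)-\Gamma(R'))}+4\gamma\sqrt{\Gamma(R)} .$$

The proof is in Appendix A. By part (a), the quantity
$$H_t(w)=\int_0^\infty\Gamma(R_t(a))\,\alpha(a)\,da$$
is, within a factor of two, an accumulated squared Hellinger distance. It compares the predictions of $w$ and $w_*$ about which member of a risk set has the event.

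### 3.2 Confidence Sequences

**Theorem 2.** *Fix $w\in\mathcal W$ and $\epsilon,\delta\in(0,1]$. Under any design, with probability at least $1-\delta$, for all $t$ with $n_t\ge1$,*
$$\ell_t(w_*)-\ell_t(w)+\frac\epsilon8H_t(w)\le(1+\epsilon)\log\frac1\delta+C_\epsilon(B+\log n_t).$$

The proof is in Appendix B. Lemma 1 shows that the function $a\mapsto h(R_t(a))$ can be described with $O(B+\log n)$ bits, up to an error that $H_t(w)$ absorbs. Each description gives a true supermartingale, and chaining handles the remainder.

For a two-arm trial, take $x_i\in\{0,1\}$ and an alternative log hazard ratio $v$. Reject the hypothesis of no effect as soon as $\ell_t(0)-\ell_t(v)$ exceeds the right-hand side above. This is an anytime-valid logrank test of level $\delta$ under staggered entry. The threshold used on a common time scale in [4] is $\log(1/\delta)$.

**Theorem 3.** *Let $\epsilon,\delta\in(0,1]$ and*
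$$\beta_\epsilon(n,\delta)=(1+\epsilon)\log\frac1\delta+C_\epsilon\big(B+d\log(2Bn)\big).$$
*Under any design, with probability at least $1-\delta$, for all $t$ with $n_t\geq1$ and all $w\in\mathcal W$,*
$$\ell_t(w_*)-\ell_t(w)+\frac\epsilon{16}H_t(w)\le\beta_\epsilon(n_t,\delta).$$
*On this event every set*
$$\mathcal C_t=\Big\{w\in\mathcal W:\ \ell_t(w)\le\min_{\mathcal W}\ell_t+\beta_\epsilon(n_t,\delta)\Big\}$$
*contains $w_*$, and each $w\in\mathcal C_t$ satisfies $H_t(w)\le32\beta_\epsilon(n_t,\delta)/\epsilon$.*

The proof is in Appendix C. The sets $\mathcal C_t$ are convex and are computed without estimating the baseline. The last statement is a power guarantee: a false parameter is excluded once its accumulated Hellinger distance exceeds a multiple of the radius.

### 3.3 Lower Bounds

The additive terms in Theorem 2 are needed even with a constant baseline, no withdrawals and a single analysis at a fixed time.

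**Theorem 4.** *For every $v>0$ there are $c_v,C_v>0$ such that the following hold with $\alpha\equiv1$ and no withdrawals.*

*(a) Let $d=1$ and $w_*=0$. For every $n\geq2$ there are a design with at most $n$ subjects and covariates in $\{0,1\}$, and a deterministic time $t$, such that*
$$\Pr\big[\ell_t(0)-\ell_t(v)\ge c_v\log n\big]\ge1-C_v/\log n.$$

*(b) Let $d=2$ and $B\ge\max\{1,4v\}$. There are $w_*,w\in\mathcal W$, a design with at most $B$ subjects, and a deterministic time $t$, such that*
$$\Pr\big[\ell_t(w_*)-\ell_t(w)\ge c_vB\big]\ge1-C_v/B.$$

The proof is in Appendix D. Thus $B+\log n$ is the right order whenever $n\ge B$. These designs enrol subjects in response to earlier outcomes. When enrolment is fixed in advance, Theorem 2 still applies, but a smaller correction may suffice.

## 4 Bandit Learning with the Partial Likelihood

Suppose that $n$ subjects arrive. At time $E_i$ the learner is shown a finite subset $\mathcal A_i$ of the unit ball, which may depend on the past, and chooses $x_i\in\mathcal A_i$. Write $\bar F(a\mid x)=\exp(-\Lambda(a)e^{w_*\cdot x})$ for the survival function. We assume the following for some $\tau>0$, integer $m\ge1$ and $\pi\in(0,1]$.

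- **Follow-up.** $T_i\le\tau$ for all $i$.
- **Delay.** $E_{i+m}\ge E_i+\tau$, so at most $m$ outcomes are pending at any time.
- **Dropout.** $\Pr[T_i\ge a\mid\mathcal F_{E_i}]\ge\pi\bar F(a\mid x_i)$ for all $a\le\tau$.

The last condition holds if dropout is conditionally independent of the lifetime and occurs before age $\tau$ with probability at most $1-\pi$. With $x_i^*\in\arg\min_{x\in\mathcal A_i}w_*\cdot x$, define
$$\mathrm{Reg}_n=\sum_{i=1}^n\ \sup_{a\le\tau}\big[\bar F(a\mid x_i^*)-\bar F(a\mid x_i)\big].$$
This dominates the regret in survival probability at every horizon up to $\tau$.

### 4.1 Optimism through Fictitious Survivors

At time $t=E_i$, let $a_1\le\dots\le a_k$ be the ages of the events seen so far. Suppose that we add $\lambda$ subjects with covariate $x$ who outlive the first $s$ of these events and are then withdrawn. The loss $\ell_t(w)$ increases by
$$\mathcal L(w;x,s)=\sum_{j\le s}\log\Big(1+\frac{\lambda e^{w\cdot x}}{S_t(w,a_j)}\Big).$$
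This is an instantaneous penalty in the sense of [5]. It need not be convex in $w$, but $\ell_t+\mathcal L(\cdot\,;x,s)$ is a sum of log-sum-exp and linear terms. Hence
$$\Psi(x,s)=\min_{w\in\mathcal W}\big[\ell_t(w)+\mathcal L(w;x,s)\big]-\min_{w\in\mathcal W}\ell_t(w)$$
is computed by convex programming. It is non-decreasing in $s$ and vanishes at $s=0$.

> **Algorithm 1: Fictitious Survivors**
>
> **Input:** a weight $\lambda>0$. For $i=1,\dots,n$, at time $E_i$:
>
> 1. Find the largest $s_i\in\{0,\dots,k\}$ with $\min_{x\in\mathcal A_i}\Psi(x,s_i)\le\lambda$.
> 2. Choose $x_i\in\arg\min_{x\in\mathcal A_i}\Psi(x,s_i)$.

The algorithm picks the action for which the longest survival is still compatible with the data. With binary search, a round solves $O(|\mathcal A_i|\log(2n))$ convex programs.

### 4.2 Regret Bounds

**Theorem 5.** *Let $\beta=\beta_1(n,1/n)$. For any $\lambda\ge4\beta$, Algorithm 1 satisfies*
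$$\mathbb E\,\mathrm{Reg}_n\le C\Big(\frac{n\beta}{\lambda}+\frac{Bd\,(m+\lambda B^2)\log(2n)}{\pi}\Big).$$
*In particular, $\lambda=4\beta+\sqrt{\pi n\beta/(B^3d\log(2n))}$ gives*
$$\mathbb E\,\mathrm{Reg}_n=\tilde O\Big(\sqrt{\frac{B^3d(d+B)\,n}{\pi}}+\frac{Bd\,\big(m+B^2(d+B)\big)}{\pi}\Big).$$

The proof is in Appendix E. The growth $d\sqrt n$ is that of linear bandits [8], and the delay enters additively. Bounds for logistic bandits such as [9] retain a lower-order term that can be exponential in $B$. No such term appears here, because the order of early events remains informative even when almost nobody survives to age $\tau$. We do not claim that the powers of $B$ are optimal.

## A Proof of Lemma 1

The claims are invariant under rescaling all $\vartheta_i$ and homogeneous under rescaling all $\theta_i$. So assume $P(R)=Q(R)=1$. The minimizer in $\Gamma(R)$ is then $\rho=\sum_{i\in R}\sqrt{\theta_i\vartheta_i}\in(0,1]$, and $\Gamma(R)=1-\rho^2$.

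**(a)** Dropping non-negative terms can only lower the minimum, so $\Gamma(R')\le\Gamma(R)\le1$. The displayed sum equals $\sum_{i\in R}(\sqrt{\theta_i}-\sqrt{\vartheta_i})^2=2(1-\rho)$. This lies between $1-\rho^2$ and $2(1-\rho^2)$.

**(b)** By the triangle inequality in $\mathbb R^{R'}$ and part (a),
$$P(R')(1-e^{\Delta/2})^2=\big(\sqrt{P(R')}-\sqrt{Q(R')}\big)^2\le2\Gamma(R).$$
It remains to check that $(1+e^\Delta)\min\{1,|\Delta|\}^2\le18(1-e^{\Delta/2})^2$. For $\Delta\le0$ this follows from the elementary bound
$$\min\{1,|z|\}\le3\,|1-e^{z/2}|\qquad(z\in\mathbb R).\tag{2}$$
Replacing $\Delta$ by $-\Delta$ multiplies both sides by $e^{-\Delta}$, which gives the other case.

**(c)** Let $R''=R\setminus R'$. The terms of $R'$ contribute at least $\Gamma(R')$ at $c=\rho$, so
$$\sum_{i\in R''}\big(\sqrt{\theta_i}-\rho\sqrt{\vartheta_i}\big)^2\le\Gamma(R)-\Gamma(R').$$
The triangle inequality and $1-\rho\le\sqrt{\Gamma(R)}$ give
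$$\big|\sqrt{P(R'')}-\sqrt{Q(R'')}\big|\le\sqrt{\Gamma(R)-\Gamma(R')}+\sqrt{\gamma\Gamma(R)}.$$
Multiplying by $\sqrt{P(R'')}+\sqrt{Q(R'')}\le2\sqrt\gamma$ bounds $|P(R'')-Q(R'')|$, which equals $|P(R')-Q(R')|$. Since $P(R'),Q(R')\ge1/2$, we have $|\Delta|\le2|P(R')-Q(R')|$. ∎

## B Proof of Theorem 2

### B.1 Preliminaries

Fix $n$ and consider only the first $n$ subjects. Call a bounded random function $g(i,a)$ *predictable* if, for each $i$, the process $t\mapsto g(i,t-E_i)\,\mathbb I[t>E_i]$ is predictable.

Earlier entrants reach every age first. This lets predictable functions use the sets
$$R_{\le i}(a)=\{j\le i:T_j\ge a\}.$$
Indeed, for $j\le i$ we have $j\in R_{\le i}(t-E_i)$ if and only if $t\le E_i+T_j$. The latter is a stopping time, since it is at least $\max\{E_i,E_j+T_j\}$ and is known at that time. The ordering of the entry times also gives
$$R_{\le i}(a)=R_t(a)\cap\{1,\dots,i\}\qquad\text{whenever }i\in R_t(a).\tag{3}$$

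From now on, in all appendices, we measure ages on the scale $a\mapsto\Lambda(a)$. This does not change $\ell_t$, and it gives $H_t(w)=\int_0^\infty\Gamma(R_t(a))\,da$. A pair $(i,a)$ is *observed* at time $t$ if $i\in R_t(a)$. Put
$$N_t(g)=\sum_{i:\text{ event by time }t}g(i,T_i),\qquad A_t(g)=\int_0^\infty\sum_{i\in R_t(a)}\theta_i\,g(i,a)\,da.$$
Both depend only on the values of $g$ at observed pairs.

For predictable $g$, the process $\exp(N_t(g)-A_t(e^g-1))$ is a non-negative supermartingale started at one [18, Chapter VI]. By Ville's inequality, for any $D>0$, with probability at least $1-e^{-D}$,
$$N_t(g)\le A_t(e^g-1)+D\qquad\text{for all }t.\tag{4}$$
Taking $g=-1$ shows that, with the same probability,
$$A_t(1)\le2(n+D)\qquad\text{for all }t.\tag{5}$$

Fix $D\geq1$ and $\eta\in[1/2,1]$. Set $J=B+\log(n+D)$ and $a_0=e^{-5B}/n$. At a time $t$ with $n_t=n$, write $H=H_t(w)$, and write $P(a),Q(a),h(a),\Gamma(a)$ for the values at $R_t(a)$. On observed pairs define
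$$f(i,a)=\begin{cases}\eta\,(u_i-h(a)),&a>a_0,\\ 4B,&a\le a_0.\end{cases}$$
This function is not predictable. By (1), $N_t(f)\ge\eta\,(\ell_t(w_*)-\ell_t(w))$.

Let $r_i=e^{u_i-h(a)}$, so that $\sum_{i\in R_t(a)}\theta_i(r_i-1)=0$. Convexity in the exponent gives $r^\eta\le2(1-\eta)\sqrt r+(2\eta-1)r$, which is the same as
$$r^\eta-1\le\eta(r-1)-(1-\eta)(\sqrt r-1)^2 .$$
Also $|r^{\eta/2}-1|\le|\sqrt r-1|$. Ages up to $a_0$ contribute at most $1$ to each of $A_t(e^f)$ and $H$. Lemma 1(a) therefore yields
$$A_t(e^f-1)\le2-(1-\eta)H,\qquad A_t\big((e^{f/2}-1)^2\,\mathbb I[a>a_0]\big)\le2H.\tag{6}$$

### B.2 Predictable Upper Approximations

**Lemma 6.** *For each $\gamma\in\{1/2,1/4,\dots\}$ there is a family $\mathcal G_\gamma$ of predictable functions, fixed in advance, with*
$$\log|\mathcal G_\gamma|\le CJ\gamma^{-1}\log(1/\gamma),$$
*that has the following property. Whenever $n_t=n$ and (5) holds, some $g\in\mathcal G_\gamma$ satisfies $g\ge f$ at all observed pairs, $g=f$ at ages up to $a_0$, and*
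$$A_t\big((1+e^g)\min\{1,g-f\}^2\big)\le C\gamma^2(H+J).\tag{7}$$

*Proof.* **Step 1: blocks.** Let $U(a)=\Gamma(a)+1/a$. The functions $P,Q,U$ are non-increasing. By (5), every observed age is at most $\bar a=2e^B(n+D)$. Label each observed age $a>a_0$ by the vector
$$\big(\log a,\ \log P(a),\ \log Q(a),\ \log U(a)\big),$$
with each entry rounded up to a multiple of $\gamma$. Each entry is monotone in $a$ and has absolute value at most $CJ$. So the ages with a common label form an interval, called a *block*. There are at most $CJ/\gamma$ blocks $I_1,I_2,\dots$, listed in increasing order.

Let $P_b,Q_b,U_b$ be the exponentials of the last three entries of the label of $I_b$, and put
$$\nu_b=\min\big\{1,\sqrt{U_b/P_b}\big\}.$$
For $a<a'$ in $I_b$ we have $\Gamma(a)-\Gamma(a')\le U(a)-U(a')\le\gamma U(a)$. Lemma 1(c) then gives
$$|h(a)-h(a')|\le8\gamma\sqrt{U(a)/P(a)}.$$
The labels also give $|h(a)-h(a')|\le\gamma$. Let $c_b$ be the largest multiple of $\gamma\nu_b$ not exceeding $\min_{I_b}h$. Then
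$$0\le h(a)-c_b\le C\gamma\nu_b\qquad(a\in I_b).\tag{8}$$

**Step 2: the approximating function.** Each block lies in a *cell* $(e^{\gamma(k-1)},e^{\gamma k}]$ with $k\in\mathbb Z$. If a cell contains $K$ blocks, cut it into $K/\gamma^2$ equal half-open pieces. Let $I_b^+$ be the union of the pieces that meet $I_b$. Within a cell, the lengths of the sets $I_b^+\setminus I_b$ sum to at most $2\gamma^2$ times the length of the cell. Define
$$Z_b=\big\{(i,a):\ a\in I_b^+,\ \ P(R_{\le i}(a))\le P_b,\ \ Q(R_{\le i}(a))\le Q_b\big\}.$$
Set $g(i,a)=4B$ for $a\le a_0$. For $a>a_0$ set
$$g(i,a)=\max\{\eta(u_i-c_b):(i,a)\in Z_b\},$$
with value $0$ if there is no such $b$.

For each deterministic list $(I_b^+,P_b,Q_b,c_b)_b$, this formula defines a predictable function. Let $\mathcal G_\gamma$ consist of the functions given by all lists that can arise above. By (3), an observed pair with $a\in I_b$ belongs to $Z_b$. Hence (8) gives $g\ge f$.

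**Step 3: the error.** Let $W_b(a)$ be the sum of $\theta_i(1+e^{\eta(u_i-c_b)})$ over those $i\in R_t(a)$ with $(i,a)\in Z_b$. Bounding a maximum by a sum, the left side of (7) is at most
$$\sum_b\int_{I_b^+}W_b(a)\min\{1,|h(a)-c_b|\}^2\,da,\tag{9}$$
where the integrand is zero at unobserved ages.

Apply (3) to the largest $i$ counted in $W_b(a)$. It shows that the subjects counted have total $\theta$-weight at most $P_b$ and total $\vartheta$-weight at most $Q_b$. Using $e^{\eta z}\le1+e^z$ and (8), we obtain for any $a'\in I_b$
$$\begin{aligned}W_b(a)&\le2\min\{P_b,P(a)\}+e^{-c_b}\min\{Q_b,Q(a)\}\\&\le C\min\big\{P(a'),\ P(a)(1+e^{h(a)-h(a')})\big\}.\end{aligned}$$
The first entry of this minimum, together with (8), gives
$$W_b(a)\,|h(a')-c_b|^2\le C\gamma^2U(a').$$
Now apply Lemma 1(b), using the first entry if $a\le a'$ and the second if $a>a'$. This gives
$$W_b(a)\min\{1,|h(a)-h(a')|\}^2\le C\,\Gamma(\min\{a,a'\}).$$

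For $a\in I_b$, take $a'=a$. The integrand in (9) is then at most $C\gamma^2U(a)$. For $a\in I_b^+\setminus I_b$, the integrand is at most $C$ times the value of $U$ at the left end of the cell. That value is at most the average of $U$ over the preceding cell, which is shorter only by a factor $e^{\gamma}$. By the length bound in Step 2, (9) is at most
$$C\gamma^2\int_{a_0/e}^{\bar a}U(a)\,da\le C\gamma^2(H+J).$$

**Step 4: counting.** A monotone sequence of length $K$ in a set of size $M$ can be chosen in at most $2^{K+M}$ ways. So there are at most $e^{CJ/\gamma}$ sequences of labels. The labels determine all $P_b,Q_b,\nu_b$ and the number of blocks in each cell.

In a cell with $K$ blocks, the first pieces of the sets $I_b^+$ form a monotone sequence, and so do the last pieces. The number of choices is at most
$$\binom{K/\gamma^2+K}{K}^2\le(C/\gamma^2)^{2K}.$$

Finally we count the values $c_b$, given the labels. Since $|c_1|\le2B+1$ and $\nu_1\ge e^{-CJ}$, there are at most $e^{CJ}/\gamma$ choices of $c_1$. Let $\Delta_b$ be the $\ell_1$ distance between the labels of $I_b$ and $I_{b+1}$. Monotonicity gives $\sum_b\Delta_b\le CJ$. For $a\in I_b$ and $a'\in I_{b+1}$ we have $|h(a)-h(a')|\le1+\Delta_b$. Lemma 1(b) therefore gives
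$$|h(a)-h(a')|\le(1+\Delta_b)\min\big\{1,6\sqrt{U(a)/P(a')}\big\}\le Ce^{2\Delta_b}\nu_{b+1}.$$
Together with (8) and $\nu_b\le e^{\Delta_b}\nu_{b+1}$, this leaves at most $Ce^{2\Delta_b}/\gamma$ choices of $c_{b+1}$ given $c_b$. Multiplying the counts proves the lemma. ∎

### B.3 Chaining

Let $\gamma_l=2^{-l}\gamma_0$, where $\gamma_0\le1/2$ is a power of two chosen below. For any functions $f_l\in\mathcal G_{\gamma_l}$ define
$$g_l=\min\Big\{1,\ f_0-\min_{k\le l}f_k\Big\},\qquad \xi_l=g_{l+1}-g_l .$$
Then $g_0=0$, and each $\xi_l$ is predictable and non-negative.

Apply (4) to every possible $f_0$ with $D+\log|\mathcal G_{\gamma_0}|$ in place of $D$. Apply it also to every possible $-\gamma_l^{-3/2}\xi_l$, with $D$ replaced by
$$D_l=D+l+1+\sum_{k\le l+1}\log|\mathcal G_{\gamma_k}|\le D+CJ\gamma_l^{-1}\log(1/\gamma_l).$$
Recall that $e^{-z}-1\le-z+z^2/2$ for $z\ge0$. With probability at least $1-3e^{-D}$, inequality (5) holds and, for all $t$ and all choices of the $f_l$,
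$$N_t(f_0)\le A_t(e^{f_0}-1)+D+\log|\mathcal G_{\gamma_0}|,\tag{10}$$
$$A_t(\xi_l)-N_t(\xi_l)\le\tfrac12\gamma_l^{-3/2}A_t(\xi_l^2)+\gamma_l^{3/2}D_l .\tag{11}$$

On this event, fix $t$ with $n_t=n$ and take the $f_l$ provided by Lemma 6. Let $\bar g=\min\{1,f_0-f\}$. At observed pairs we have $g_l\le\bar g$ and
$$\xi_l\le\bar g-g_l\le\min\{1,f_l-f\}.$$
By (7), $A_t(\xi_l^2)\le C\gamma_l^2(H+J)$ and $A_t(g_l)\to A_t(\bar g)$. Sum (11) over $l$ and use $N_t(g_l)\le N_t(\bar g)$ to get
$$A_t(\bar g)-N_t(\bar g)\le C\sqrt{\gamma_0}\,(H+D)+CJ.\tag{12}$$

We also have the pointwise inequality
$$e^{f_0}-e^f-\bar g\le(e^f-1)\bar g+e^{f_0}\bar g^2 .$$
It is immediate when $f_0-f\ge1$. Otherwise it follows from $e^z-1-z\le z^2e^z$ with $z=f_0-f$. Since $\bar g=0$ at ages up to $a_0$, Cauchy–Schwarz with (6) and (7) gives
$$A_t\big((e^f-1)\bar g\big)\le\sqrt{2H}\,\sqrt{2A_t\big((1+e^{f_0})\bar g^2\big)}\le C\gamma_0(H+J).$$

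Now $N_t(f)\le N_t(f_0)-N_t(\bar g)$. Combining this with (6), (7), (10), (12) and the last two displays, we find
$$\eta\,(\ell_t(w_*)-\ell_t(w))\le-(1-\eta)H+D+C\sqrt{\gamma_0}\,(H+D)+CJ\gamma_0^{-1}\log(1/\gamma_0).$$
Take $\eta=1-\epsilon/4$, and choose $\gamma_0$ so that $C\sqrt{\gamma_0}\le\epsilon/8$. Dividing by $\eta$ gives
$$\ell_t(w_*)-\ell_t(w)+\frac\epsilon8H\le\Big(1+\frac\epsilon2\Big)D+C_\epsilon J\le(1+\epsilon)D+C_\epsilon(B+\log n).$$
The last step absorbs a multiple of $\log(2D)$ into $\epsilon D/2$ and a constant. Setting $D=\log(3n(n+1)/\delta)$ and taking a union bound over $n$ completes the proof. ∎

## C Proof of Theorem 3

Fix $n$ and consider times with $n_t=n$. The function $\ell_t$ is $2n$-Lipschitz. As in Appendix A, $\Gamma(R)=P(R)(1-\rho^2)$ with
$$\rho=\frac{\sum_{i\in R}\sqrt{\theta_i\vartheta_i}}{\sqrt{P(R)Q(R)}}\le1 .$$
Since $\log\rho$ is $1$-Lipschitz in $w$, the function $H_t$ is $2A_t(1)$-Lipschitz.

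Let $\delta_n=\delta/(2n(n+1))$, and take a $(1/n)$-net of $\mathcal W$ of size at most $(3Bn)^d$. Apply Theorem 2 at each net point, with parameters $\epsilon/2$ and $\delta_n/(3Bn)^d$. Apply (5) with $D=\log(1/\delta_n)$. Moving from a net point to an arbitrary $w$ changes $\ell_t(w_*)-\ell_t(w)+\frac{\epsilon}{16}H_t(w)$ by at most
$$2+\frac{\epsilon A_t(1)}{8n}\le2+\frac\epsilon4\Big(1+\log\frac1{\delta_n}\Big).$$
A union bound over $n$ proves the inequality.

Applying it at a minimizer of $\ell_t$ shows that $w_*\in\mathcal C_t$. For $w\in\mathcal C_t$ we have $\ell_t(w)-\ell_t(w_*)\le\beta_\epsilon(n_t,\delta)$, which gives the bound on $H_t(w)$. ∎

## D Proof of Theorem 4

Both parts use treated subjects, with $u_i=v$, and control subjects, with $u_i=0$. Let
$$\kappa=-\log\Big(\frac23+\frac13e^{-v}\Big)>0,$$
and fix an integer $M\ge\max\{6,16v/\kappa\}$. A *cohort of level $k$* is a group of subjects of one type with total $\theta$-weight $M^k$. We use the levels $k=1,\dots,K$, realized as follows.

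- **Part (a).** A cohort consists of $M^k$ subjects, with covariate $1$ if treated and $0$ otherwise. Take $K=\lfloor\log_M(n/3)\rfloor$.
- **Part (b).** Take $w_*=(B/2,0)$, $w=(B/2,2v)$ and $K=\lfloor B/(4\log M)\rfloor$. A cohort is one subject with covariate $(2k\log M/B,\ z/2)$, where $z=1$ if treated and $z=0$ otherwise.

We may assume $K\ge1$, since otherwise the claims are vacuous for large $C_v$.

**The design.** Let $a_k=M^{-k-1}$. Run $K$ consecutive stages, where stage $k$ lasts for time $2a_k$. At the start of stage $k$, enrol a treated cohort of level $k$. At the midpoint, enrol a control cohort of level $k$ if and only if that treated cohort has had an event. Let $t$ be the end of the last stage.

At most $3M^K\le n$ subjects are enrolled in part (a), and at most $2K\le B$ in part (b). By time $t$, the treated cohort of level $k$ has been followed for at most $3a_k$. The control cohort, if enrolled, has been followed for between $a_k$ and $2a_k$.

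**The likelihood ratio.** Since $0\le h\le v$, each treated event contributes at least $0$ to (1), and each control event contributes at least $-v$. Call stage $k$ *good* if its treated cohort has an event at an age in $(a_k/2,a_k]$ and its control cohort has no event by time $t$.

Consider the risk set of that treated event. It contains no later cohort, because $3a_{k+1}\le a_k/2$. Its treated weight is thus at most $2M^k$, while its control weight is at least $M^k$. The event therefore contributes at least $\kappa$. If $Y_k$ counts the events of the control cohort of level $k$, then
$$\ell_t(w_*)-\ell_t(w)\ge\sum_{k=1}^KX_k,\qquad X_k=\kappa\,\mathbb I[\text{stage }k\text{ is good}]-vY_k .$$

Assign independent exponential lifetimes to all potential subjects in advance. The $X_k$ depend on disjoint sets of lifetimes, so they are independent. A stage is good with probability at least
$$\big(e^{-1/(2M)}-e^{-1/M}\big)e^{-2/M}\ge\frac1{4M}.$$
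The control cohort is enrolled with probability at most $1/M$. Given enrolment, $Y_k$ is binomial with mean at most $2/M$. Hence
$$\mathbb EX_k\ge\frac{\kappa}{4M}-\frac{2v}{M^2}\ge\frac\kappa{8M},$$
and the variance of $X_k$ is bounded in terms of $v$. By Chebyshev's inequality, $\sum_kX_k\ge\kappa K/(16M)$ with probability at least $1-C_v/K$. Substituting the two values of $K$ proves the theorem. ∎

## E Proof of Theorem 5

Ages, including $\tau$, are on the scale of Appendix B.1. Thus $\bar F(a\mid x)=\exp(-ae^{w_*\cdot x})$.

### E.1 The Good Event

By (5), with probability at least $1-1/n$ all observed ages are at most $4ne^B$. Place a grid of mesh $1/(ne^B)$ on this range. Each grid cell has $A_t$-mass at most $1$.

Apply (4) to plus and minus the indicator of every grid interval, with total failure probability $1/n$. The logarithm of the number of intervals is at most $C\beta$. Rounding an arbitrary interval $I$ inwards and outwards gives, for all $t$,
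$$\tfrac12A_t(\mathbb I_I)-C\beta\le N_t(\mathbb I_I)\le2A_t(\mathbb I_I)+C\beta .$$

Suppose $P(a)>0$. For $0<y<1/P(a)$, the set $\{a'\le a:1/P(a')>y\}$ is an interval. Integrating the last display over $y$ gives
$$\frac a2-\frac{C\beta}{P(a)}\le\sum_{j:\,a_j\le a}\frac1{P(a_j)}\le2a+\frac{C\beta}{P(a)}.\tag{13}$$
We work on the event that (13) holds and that Theorem 3 holds with $\epsilon=1$ and $\delta=1/n$. Its complement contributes at most $3$ to the expected regret.

### E.2 The Regret of One Round

Fix a round $i$ and let $t=E_i$. Write $\theta=\theta_i$ and $\theta^*=e^{w_*\cdot x_i^*}$. Let $b$ be the largest of $\tau,\tau/2,\tau/4,\dots$ such that $\mu=\theta b$ is at most $32$. Then either $b=\tau$ or $\mu>16$. By concavity of $z\mapsto1-e^{-z}$, the regret of the round satisfies
$$\mathrm{reg}_i\le(1-\theta^*/\theta)\min\{1,\mu\}.\tag{14}$$
With $\tilde x=(x,1)$, define
$$V=I+b\sum_{j\in R_t(b)}\theta_j\tilde x_j\tilde x_j^\top,\qquad\sigma^2=\tilde x_i^\top V^{-1}\tilde x_i,\qquad\mathcal E=\lambda B^2\mu\sigma^2+\frac\beta\lambda .$$
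We claim that $\mathrm{reg}_i\le C\mathcal E$.

Cauchy–Schwarz against the last basis vector gives $\sigma^2\ge1/(1+bP(b))$. Let $C_1\ge32$ be a large absolute constant. If $bP(b)\le C_1\lambda$, then $\mathrm{reg}_i\le\mu\le C\mathcal E$. So assume $bP(b)>C_1\lambda$.

Let $\bar s$ be the number of event ages not exceeding $b$. For $j\le\bar s$, put $y_j=\theta/P(a_j)$, so that $y_j\le1/\lambda$. The function $y\mapsto\lambda^{-1}\log(1+\lambda y)$ has slope in $[1/2,1]$ on $[0,1/\lambda]$. Write $G(x,s)=\mathcal L(w_*;x,s)/\lambda$. For $s\le\bar s$ we obtain
$$G(x_i,s)-G(x_i^*,s)\ge\tfrac12(1-\theta^*/\theta)\,G(x_i,s),\qquad G(x_i,\bar s)\ge\mu/8,\tag{15}$$
where the second bound uses (13) and the choice of $C_1$.

**Comparing $\Psi$ with $G$.** Taking $w=w_*$ in the definition of $\Psi$ and applying Theorem 3 gives, for all $x$ and $s$,
$$\Psi(x,s)/\lambda\le G(x,s)+\beta/\lambda.\tag{16}$$

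For a reverse bound, fix $w\in\mathcal W$, let $H=H_t(w)$, and take $a\le b$. The vector $z=(w-w_*,-h(a))$ satisfies $\|z\|^2\le8B^2$ and $z\cdot\tilde x_j=u_j-h(a)\in[-4B,4B]$. Monotonicity gives $\Gamma(a)\le H/a$. By (2), Lemma 1(a) and $R_t(b)\subseteq R_t(a)$,
$$z^\top Vz\le8B^2+CB^2b\,\Gamma(a)\le CB^2(1+H)\,b/a.$$
Hence
$$|u_i-h(a)|\le\zeta\sqrt{b/a},\qquad\text{where }\zeta=CB\sigma\sqrt{1+H}.$$
Replacing $w_*$ by $w$ multiplies $y_j$ by $e^{u_i-h(a_j)}$. So for $s\le\bar s$,
$$G(x_i,s)-\frac{\mathcal L(w;x_i,s)}\lambda\le\sum_{j\le\bar s}y_j\min\Big\{1,\zeta\sqrt{b/a_j}\Big\}\le4\mu\zeta+\frac{C\beta\theta}{P(b)}.$$
The last step integrates the upper bound in (13) over the level sets of the non-increasing function $a\mapsto\min\{1,\zeta\sqrt{b/a}\}$.

Now $\theta/P(b)\le2\mu\sigma^2$, and $4\mu\zeta\le(1+H)/(16\lambda)+C\lambda B^2\mu\sigma^2$ because $\mu\le32$. Theorem 3 gives $\ell_t(w)-\min_{\mathcal W}\ell_t\ge H/16-\beta$. The terms in $H$ cancel, and minimizing over $w$ yields
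$$\Psi(x_i,s)/\lambda\ge G(x_i,s)-C\mathcal E\qquad(s\le\bar s).\tag{17}$$

**Case 1: $s_i>\bar s$.** Some event age exceeds $b$, so $b<\tau$ and $\mu>16$. By (15) and (17),
$$1\ge\Psi(x_i,\bar s)/\lambda\ge2-C\mathcal E.$$
Hence $\mathrm{reg}_i\le1\le C\mathcal E$.

**Case 2: $s_i\le\bar s$.** The algorithm ensures $\Psi(x_i,s_i)\le\Psi(x_i^*,s_i)$. By (15), (16) and (17),
$$(1-\theta^*/\theta)\,G(x_i,s_i)\le C\mathcal E.$$
If $s_i=\bar s$, then $G(x_i,s_i)\ge\mu/8$. If $s_i<\bar s$, then $\Psi(x_i,s_i+1)>\lambda$. In that case (16) and $y_{s_i+1}\le1/\lambda$ give
$$G(x_i,s_i)\ge1-(\beta+1)/\lambda\ge1/2.$$
In both situations, (14) proves the claim.

### E.3 Summing over Rounds

Restore the subscripts on $b,\mu,\sigma$, and put $\omega_i=\min\{1,\lambda B^2\mu_i\sigma_i^2\}$. We have shown that $\mathrm{reg}_i\le C(\omega_i+\beta/\lambda)$ on the good event. Both $\omega_i$ and $b_i$ are $\mathcal F_{E_i}$-measurable, and $\theta_ib_i\le32$. The dropout condition therefore gives
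$$\mathbb E\sum_i\omega_i\le\frac C\pi\,\mathbb E\sum_i\omega_i\,\mathbb I[T_i\ge b_i].$$

Since $\theta_i\in[e^{-B},e^B]$, the ages $b_i$ take at most $5B$ values. Fix one value $b$, and list the rounds $i_1<i_2<\cdots$ with $b_i=b$ and $T_i\ge b$. We use the elliptical potential argument of [8], allowing for the delay. Set
$$v_l=\sqrt{\mu_{i_l}}\,\tilde x_{i_l},\qquad W_l=I+\sum_{k\le l}v_kv_k^\top,$$
with $W_l=I$ for $l\le0$. Then $\log\det W_l\le Cd\log(2n)$. By the delay condition, the matrix $V$ of round $i_l$ satisfies $V\succeq W_{l-m}$.

The sum of $\log(\det W_l/\det W_{l-m})$ over $l$ is at most $Cmd\log(2n)$. So at most $Cmd\log(2n)$ indices have $\det W_l>2\det W_{l-m}$, and each contributes $\omega_{i_l}\le1$. For every other index we have $W_l\preceq2W_{l-m}$, and hence
$$\mu_{i_l}\sigma_{i_l}^2\le2v_l^\top W_l^{-1}v_l\le2\log\frac{\det W_l}{\det W_{l-1}}.$$
It follows that $\sum_l\omega_{i_l}\le C(m+\lambda B^2)\,d\log(2n)$. Summing over the values of $b$ and adding $Cn\beta/\lambda+3$ completes the proof. ∎
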